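# A short proof of root-*n* consistency for mean estimates with missing responses and functional covariables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraty, Sued and Vieu proved that three kernel estimates of a mean are root-*n* consistent when responses are missing at random and the covariable lies in a semi-metric space, under small-ball, entropy, smoothness and bandwidth conditions. Their proof combines U-statistic projections with uniform convergence rates for functional regression. We give a short, self-contained proof that uses neither. With probability tending to one, the smoothing matrices have bounded column sums, and conditional second moments then give the result. The proof needs a square-integrable response, a propensity score bounded away from zero, a two-sided bound on the expected kernel weight, a Lipschitz condition on the function being smoothed, and a suitable bandwidth. It needs no entropy condition and no higher moments.

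**Keywords:** missing at random; functional covariable; kernel regression; Horvitz–Thompson estimator; root-*n* consistency

## 1. Introduction

Suppose that a covariable $\mathbf X$ is recorded for each of $n$ subjects, whereas a real response $Y$ is recorded only when an indicator $A$ equals one. The target is $\mu=\mathbb E[Y]$. Responses are missing at random (MAR) in the sense of Rubin [1] when $Y$ and $A$ are independent given $\mathbf X$.

Two families of estimates are classical. The first averages predictions from a regression of $Y$ on $\mathbf X$, as in Cheng [2]. The second divides each recorded response by an estimate of its probability of being recorded, as in Hirano *et al.* [3]. Ferraty, Sued and Vieu [4] carried both families over to covariables in a semi-metric space, and their main theorem gives the root-$n$ consistency of three kernel estimates. More recently, Kurisu *et al.* [5] obtained root-$n$ consistency and asymptotic normality for a kernel-based inverse probability weighting estimate of a treatment effect with functional covariables.

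The proof in [4] expands each ratio of kernel sums around its limit. The linear term is a U-statistic with a kernel depending on $n$, and it is replaced by its projection. The remainders are controlled by the uniform almost sure rates of Ferraty *et al.* [6], which rest on entropy bounds and on conditional moments of every order.

Our purpose is to prove the theorem without these tools. The kernel matrix is symmetric, so if all its row sums have the same order, normalizing its rows leaves the column sums bounded. No observation then has weight more than $O(1/n)$ in the average of the fitted values. This settles the two regression estimates without any expansion. The Horvitz–Thompson estimate needs one further algebraic identity.

The ingredients have precedents. Bounding the total weight given to one observation goes back to Stone [7]. The decomposition of an imputation estimate into a sample mean, a bias and weighted residuals is that of Abadie and Imbens [8]. It was developed for linear smoothers with Euclidean covariables by Lin and Han [9], whose approach is the closest to our treatment of the regression estimates; see also Han and Ding [10] for sieves. Centring a leave-one-out denominator at its conditional mean appears in Robinson [11]. Our contribution is to combine these devices into an elementary proof for all three estimates of [4].

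Section 2 presents the model, the estimates and the assumptions. Section 3 gives the result and its proof, and Section 4 contains some comments. Two short lemmas are proved in the appendix.

## 2. Functional MAR model and estimates

### 2.1. *The model*

Let $\mathbf X$ take values in a space $\mathcal F$ with a semi-metric $d$, which is symmetric and jointly measurable. Let $Y\in\mathbb R$ and $A\in\{0,1\}$, and let $(\mathbf X_i,Y_i,A_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y,A)$. We assume throughout that

$$Y \text{ and } A \text{ are conditionally independent given } \mathbf X. \tag{1}$$

The regression function and the propensity score are

$$r(\chi)=\mathbb E[Y\mid \mathbf X=\chi],\qquad \pi(\chi)=\mathbb E[A\mid \mathbf X=\chi].$$

Given a kernel $K$ and a bandwidth $h=h_n\to0$, put $K_{ii}=0$ and

$$K_{ij}=K\big(d(\mathbf X_i,\mathbf X_j)/h\big)\quad(i\ne j),\qquad T_i=\sum_j K_{ij},\qquad D_i=\sum_j K_{ij}A_j .$$

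### 2.2. *Estimates based on predicted values*

The leave-one-out prediction for subject $i$ is $\hat r_i=D_i^{-1}\sum_j K_{ij}A_jY_j$. Using it for every subject, or only for those with a missing response, gives

$$\hat\mu_{\rm Reg}=\frac1n\sum_i\hat r_i,\qquad \hat\mu_{\rm Mix}=\frac1n\sum_i\{A_iY_i+(1-A_i)\hat r_i\}.$$

### 2.3. *The estimate based on the propensity score*

The leave-one-out estimate of $\pi(\mathbf X_i)$ is $\hat\pi_i=D_i/T_i$, and the Horvitz–Thompson estimate is

$$\hat\mu_{\rm HT}=\frac1n\sum_i\frac{A_iY_i}{\hat\pi_i}.$$

The three estimates may be defined arbitrarily when some $D_i$ vanishes.

### 2.4. *Assumptions and notation*

The letters $C,C'$ stand for positive constants whose values may vary. We fix a set $\mathcal S\subseteq\mathcal F$. A function $g$ is *Lipschitz of order* $b>0$ if $|g(\chi)-g(\chi')|\le C\,d(\chi,\chi')^b$ on $\mathcal S$. Apart from smoothness, the proof uses three conditions.

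* **(C1)** $\mathbb E[Y^2]<\infty$, $\mathbb P(\mathbf X\in\mathcal S)=1$, and $\pi\ge\pi_0$ on $\mathcal S$ for some constant $\pi_0>0$.
* **(C2)** $0\le K\le1$ and $K$ vanishes outside $[0,1]$. There are a function $\phi$ and constants $0<c_1\le c_2$ such that, for all large $n$ and all $\chi\in\mathcal S$,
$$c_1\phi(h)\le f_h(\chi):=\mathbb E\big[K(d(\chi,\mathbf X)/h)\big]\le c_2\phi(h). \tag{2}$$
* **(C3)** $n\phi(h)/\log n\to\infty$.

We recall the hypotheses of [4] in order to deduce its theorem. Let $\psi(\epsilon)$ be the logarithm of the least number of open balls of radius $\epsilon$ that cover $\mathcal S$, and let $\psi_n=\psi(\log n/n)$.

* **(H0)** $\mathbb P(\mathbf X\in\mathcal S)=1$.
* **(H1)** $0<C\phi(\epsilon)\le\mathbb P(d(\chi,\mathbf X)<\epsilon)\le C'\phi(\epsilon)$ for all $\chi\in\mathcal S$ and $\epsilon>0$.
* **(H2)** $\mathbb E[Y^2]<\infty$, and $r$ is bounded and Lipschitz of order $b_r$. For every integer $k\ge1$, $\mathbb E[|Y|^k\mid\mathbf X=\chi]$ is continuous and at most $Ck!$ on $\mathcal S$.
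* **(H3)** On $\mathcal S$, $\pi$ is bounded away from zero and Lipschitz of order $b_\pi$.
* **(H4)** $K$ is non-negative, bounded, zero outside $[0,1]$ and Lipschitz on $[0,1)$. If $K(1)=0$, then $-C'<K'<-C$ on $[0,1)$.
* **(H5)** (a) $\phi'(\eta)$ exists and is less than $C$ for small $\eta>0$. (b) $(\log n)^2/(n\phi(h))<\psi_n<C\sqrt n\,\phi(h)$ for large $n$. (c) If $K(1)=0$, then $\int_0^\eta\phi(u)\,du>C\eta\phi(\eta)$ for small $\eta>0$. (d) $\psi(\epsilon)\to\infty$ as $\epsilon\to0$.
* **(H6)** $\sum_n\exp\{(1-\gamma)\psi_n\}<\infty$ for some $\gamma>1$.

*Remark 1.* When $K(1)>0$, we read (H4) in the customary way, namely that $K$ is bounded away from zero on $[0,1]$. This is a kernel of type I in [12], and the property is automatic if $K$ is non-increasing there. Some such convention is necessary: for $K=\mathbf 1_{\{1\}}$ and $\mathbf X$ uniform on $[0,1]$, every $D_i$ vanishes almost surely. We use the convention only to verify (2). That inequality is formula (A1) of [4], on which the original proof rests, so any other kernel to which that proof applies is covered here too.

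## 3. Root-*n* consistency

Theorem 1 gives the rates under (C1)–(C3). The theorem of [4] follows as Corollary 4.

**Theorem 1.** *Assume* (1) *and* (C1)–(C3).

(a) *If $r$ is Lipschitz of order $b_r$, then*
$$\hat\mu_{\rm Reg}-\mu=O_P\big(n^{-1/2}+h^{b_r}\big)\quad\text{and}\quad\hat\mu_{\rm Mix}-\mu=O_P\big(n^{-1/2}+h^{b_r}\big).$$

(b) *If $\pi$ is Lipschitz of order $b_\pi$, then*
$$\hat\mu_{\rm HT}-\mu=O_P\Big(n^{-1/2}+h^{b_\pi}+\frac1{n\phi(h)}\Big).$$

*Proof.* We first bound the kernel sums and then treat the two assertions.

(i) *The kernel sums.* Put $m=(n-1)\phi(h)$, $\alpha=\pi_0c_1/4$, $\beta=3c_2$ and $\kappa=\beta/\alpha\ge1$. The following lemma is a direct application of Markov's inequality (Section A.1).

**Lemma 2.** *Under* (C1)–(C3), *the event $G=\{\alpha m\le D_i\le T_i\le\beta m\text{ for all }i\le n\}$ has probability tending to one.*

(ii) *Proof of* (a). On $G$, the weights $w_{ij}=K_{ij}A_j/D_i$ are non-negative and vanish when $d(\mathbf X_i,\mathbf X_j)>h$. Since $K_{ij}=K_{ji}$, they satisfy

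$$\sum_j w_{ij}=1,\qquad \sum_i w_{ij}\le\frac{T_j}{\alpha m}\le\kappa. \tag{3}$$

Write $\varepsilon_i=Y_i-r(\mathbf X_i)$. By the Lipschitz condition,

$$\hat r_i-Y_i=\sum_jw_{ij}\varepsilon_j-\varepsilon_i+O(h^{b_r}),$$

with a non-random constant that does not depend on $i$.

Let $\hat\mu$ be either estimate. Set $Z_i=1$ for $\hat\mu_{\rm Reg}$ and $Z_i=1-A_i$ for $\hat\mu_{\rm Mix}$. With $\bar Y=n^{-1}\sum_iY_i$, we have on $G$

$$\hat\mu-\bar Y=\frac1n\sum_iZ_i(\hat r_i-Y_i)=\frac1n\sum_j\lambda_j\varepsilon_j+O(h^{b_r}),\qquad \lambda_j=\sum_iZ_iw_{ij}-Z_j,$$

and $|\lambda_j|\le\kappa$ by (3).

Condition on all the pairs $(\mathbf X_i,A_i)$. This fixes $G$ and the $\lambda_j$, while by (1) the $\varepsilon_j$ are independent and centred. Hence

$$\mathbb E\Big[\mathbf 1_G\Big(\frac1n\sum_j\lambda_j\varepsilon_j\Big)^2\Big]\le\frac{\kappa^2\,\mathbb E[\varepsilon_1^2]}{n}\le\frac{\kappa^2\,\mathbb E[Y^2]}n .$$

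Since $\bar Y-\mu=O_P(n^{-1/2})$ and $\mathbb P(G)\to1$, assertion (a) follows.

(iii) *Proof of* (b). This time condition on all the pairs $(\mathbf X_i,Y_i)$, and write $\mathbb E_*$ for the conditional expectation. By (1), the variables $e_j=A_j-\pi(\mathbf X_j)$ are conditionally independent and centred, and $|e_j|\le1$.

The conditioning fixes the event $G'=\{\alpha m\le T_i\le\beta m\text{ for all }i\}$, which contains $G$. It also fixes the weights $v_{ij}=K_{ij}/T_i$, and on $G'$ these satisfy (3) for the same reason as the $w_{ij}$. Write

$$\hat\pi_i=p_i+\Delta_i,\qquad p_i=\sum_jv_{ij}\pi(\mathbf X_j),\qquad\Delta_i=\sum_jv_{ij}e_j .$$

Then $p_i\ge\pi_0$ and $|p_i-\pi(\mathbf X_i)|\le Ch^{b_\pi}$. On $G$ we also have $\hat\pi_i\ge1/\kappa$. The identity

$$\frac1{\hat\pi_i}=\frac1{p_i}-\frac{\Delta_i}{p_i^2}+\frac{\Delta_i^2}{p_i^2\hat\pi_i}$$

therefore gives, on $G$,

$$\Big|\hat\mu_{\rm HT}-\frac1n\sum_i\frac{A_iY_i}{\pi(\mathbf X_i)}\Big|\le|Q|+CR, \tag{4}$$

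where

$$Q=\frac1n\sum_je_j\sum_{i\ne j}v_{ij}\frac{A_iY_i}{p_i^2},\qquad R=\frac1n\sum_i|Y_i|\,(h^{b_\pi}+\Delta_i^2).$$

On $G'$ we have $\mathbb E_*[\Delta_i^2]\le\sum_jv_{ij}^2\le1/T_i\le1/(\alpha m)$, so

$$\mathbb E[\mathbf 1_{G'}R]\le\Big(h^{b_\pi}+\frac1{\alpha m}\Big)\mathbb E|Y|. \tag{5}$$

For $Q$ we use the standard martingale splitting $Q=Q_1+Q_2$, where $Q_1$ contains the terms with $i<j$ and $Q_2$ those with $i>j$. Under the conditioning, the coefficient of $e_j$ in $Q_1$ depends only on $A_1,\dots,A_{j-1}$, so the summands indexed by $j$ are orthogonal. The Cauchy–Schwarz inequality and (3) give, on $G'$,

$$\mathbb E_*[Q_1^2]\le\frac1{n^2\pi_0^4}\sum_j\Big(\sum_iv_{ij}|Y_i|\Big)^2\le\frac{\kappa}{n^2\pi_0^4}\sum_j\sum_iv_{ij}Y_i^2=\frac{\kappa}{n^2\pi_0^4}\sum_iY_i^2 .$$

Reversing the order of the indices gives the same bound for $Q_2$. Thus

$$\mathbb E[\mathbf 1_{G'}Q^2]\le\frac{4\kappa\,\mathbb E[Y^2]}{n\pi_0^4}. \tag{6}$$

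The variables $A_iY_i/\pi(\mathbf X_i)$ are independent and identically distributed, with mean $\mu$ by (1) and finite variance by (C1). Their average is therefore $\mu+O_P(n^{-1/2})$. Assertion (b) follows from (4)–(6), Markov's inequality and Lemma 2. ∎

The next lemma, proved in Section A.2, connects the two sets of hypotheses. Note that the estimates are unchanged when $K$ is multiplied by a positive constant.

**Lemma 3.** *Assume* (H1), (H5), *and* (H4) *as read in Remark* 1. *Then $K/\sup K$ satisfies* (C2), *and $\sqrt n\,\phi(h)\to\infty$.*

**Corollary 4** (Theorem 1 of [4]). *Assume* (1), *and read* (H4) *as in Remark* 1.

(a) *Under* (H0)–(H6), *if $\sqrt n\,h^{b_r}$ and $\sqrt n\,h^{2b_\pi}$ are bounded, then*
$$\sqrt n(\hat\mu_{\rm Reg}-\mu)=O_P(1)\quad\text{and}\quad\sqrt n(\hat\mu_{\rm Mix}-\mu)=O_P(1).$$

(b) *Under* (H0), (H1) *and* (H3)–(H6), *if $\sqrt n\,h^{b_\pi}$ is bounded and $\mathbb E[Y^2]<\infty$, then*
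$$\sqrt n(\hat\mu_{\rm HT}-\mu)=O_P(1).$$

*Proof.* In both cases the hypotheses contain (C1) and the required Lipschitz condition. Lemma 3 gives (C2) and $1/(n\phi(h))=o(n^{-1/2})$, hence also (C3). Every term in the relevant bound of Theorem 1 is then $O(n^{-1/2})$. ∎

## 4. Discussion

### 4.1. *Comments on the proof*

The original argument needs the rate at which kernel sums approach their limits, uniformly over $\mathcal S$. Lemma 2 asks only for their order of magnitude, at the $n$ sample points, and it does not involve the responses. This is why covering arguments and higher moments disappear. It also makes it unnecessary to compare leave-one-out sums with full-sample sums.

The U-statistic projection is avoided by conditioning. Given the covariables and the indicators, the regression estimates are exactly linear in the responses. For $\hat\mu_{\rm HT}$ we keep one idea from [4], the second-order expansion of a reciprocal. Here it is centred at the conditional mean $p_i$, and its remainder is bounded by a conditional variance.

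### 4.2. *Comments on the hypotheses*

Condition (H6), the lower bound in (H5b) and the conditional moment bounds in (H2) are never used. Entropy enters Corollary 4 only through the consequence $\sqrt n\,\phi(h)\to\infty$. Part (a) uses neither the smoothness of $\pi$ nor the bound on $\sqrt n\,h^{2b_\pi}$.

Theorem 1(a) also allows smaller bandwidths. Suppose that (2) holds for all small $h$ with $\phi(h)=h^\tau$, $\tau>0$. The choice $h=n^{-1/(2b_r)}$ then gives the root-$n$ rate whenever $\tau<2b_r$, whereas the hypotheses of Corollary 4(a) force $\tau<b_r$. The larger range includes $\tau=b_r=1$, as for a uniform covariable on an interval and an ordinary Lipschitz regression function.

The small-ball probabilities still restrict the result. If (C3) holds and $\sqrt n\,h^b$ is bounded, then $\phi(h)/h^{2b}\to\infty$. The root-$n$ conclusions, here as in [4], therefore exclude functions $\phi$ that vanish faster than every power.

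### 4.3. *On possible extensions*

Assumption (1) is preserved when $Y$ is replaced by $g(Y)$ for a measurable $g$. Theorem 1 thus applies to the estimation of $\mathbb E[g(Y)]$, provided that $\mathbb E[g(Y)^2]<\infty$ and, in part (a), that the regression function of $g(Y)$ is Lipschitz. Our argument gives rates only and does not identify a limiting distribution. For results of that kind, see [2,5,9].

## Appendix: Proofs of the lemmas

### A.1. *Proof of Lemma* 2

We use Chernoff's method [13]. Given $\mathbf X_i$, each of $D_i$ and $T_i$ is a sum of $n-1$ independent variables with values in $[0,1]$. By (C1) and (2), for large $n$,

$$\mathbb E[D_i\mid\mathbf X_i]\ge\pi_0c_1m=4\alpha m,\qquad\mathbb E[T_i\mid\mathbf X_i]\le c_2m .$$

For $u\in[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. Together with conditional independence and $1+x\le e^x$, these give

$$\mathbb E[e^{-D_i}]\le e^{-2\alpha m},\qquad\mathbb E[e^{T_i}]\le e^{2c_2m}.$$

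Since $D_i\le T_i$ always, Markov's inequality yields

$$\mathbb P(G^c)\le n\,\mathbb P(D_1<\alpha m)+n\,\mathbb P(T_1>3c_2m)\le ne^{-\alpha m}+ne^{-c_2m},$$

which tends to zero by (C3). ∎

### A.2. *Proof of Lemma* 3

By (H5b) and (H5d), $C\sqrt n\,\phi(h)>\psi_n\to\infty$. It remains to check (2) when $\sup K=1$. The computation is standard (see [12, Chapter 4]), and we include it for completeness.

For every $\epsilon>h$, (H1) gives $f_h(\chi)\le\mathbb P(d(\chi,\mathbf X)<\epsilon)\le C'\phi(\epsilon)$. By (H5a), $\phi$ is continuous at $h$ for large $n$, so letting $\epsilon\downarrow h$ gives the upper bound.

If $K(1)>0$, then $K\ge C$ on $[0,1]$, and the lower bound follows from (H1).

If $K(1)=0$, then $K(t)\ge K(t)-K(s)\ge C(s-t)$ for $0\le t<s<1$. Hence $K(t)\ge C(1-t)_+$ for all $t\ge0$. By Fubini's theorem and (H1),

$$f_h(\chi)\ge C\,\mathbb E\Big[\Big(1-\frac{d(\chi,\mathbf X)}h\Big)_+\Big]=\frac Ch\int_0^h\mathbb P(d(\chi,\mathbf X)<u)\,du\ge\frac{C'}h\int_0^h\phi(u)\,du .$$

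The lower bound now follows from (H5c). ∎
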